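# Differentiating Gaussian Equivalence: Asymptotic Spectral Analysis of the Jacobian of Deep Self-Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random matrix theory of trainability rests on the asymptotic freeness of layer Jacobians. We determine what replaces it in Transformers whose context length is proportional to their width. For networks of any fixed depth, with centered multi-head softmax attention, MLPs, skip connections and normalization, we identify the joint limit law of all layer Jacobians. In the forward pass, each attention matrix may be replaced by its Gaussian equivalent. In the derivative of the softmax, it must be replaced by an independent log-normal Hadamard multiplier. The singular value law of the input–output Jacobian therefore has a log-normal tail, whose exponent we compute. The layer Jacobians are not free, and their mean-square gains do not multiply. In an explicit regime with many heads, the product of the gains is polynomial in the depth $L$, while the true gain is $3^L$ up to polynomial factors.

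## 1 Introduction

The singular values of the input–output Jacobian govern how gradients pass through a network at initialization. For feedforward networks, the layer Jacobians are asymptotically free, so the spectrum of their product is a free multiplicative convolution. This is the basis of the theory of dynamical isometry (Pennington et al., 2017, 2018). Its first moment is the familiar rule that mean-square gradient gains multiply across layers (Schoenholz et al., 2017).

Hayase, Collins and Karakida (2026) began the corresponding theory for attention. They showed that one softmax matrix with orthonormal inputs has the bulk singular values of a linear model, the scores plus independent Gaussian noise. They proposed this as a step toward signal propagation in depth and trainability.

The Jacobian is a different kind of random matrix. With $n$ tokens of dimension $d$, it has size $nd\times nd$, yet it is built from only $O(d^2)$ random variables. It combines left multiplications, right multiplications, transposition and Hadamard products, all depending on the same weights. A limit law for one attention matrix determines none of these interactions.

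We prove three results.

1. **An equivalent model at every depth** (Theorem 3.1). The layer Jacobians have the same joint limit as an explicit model made of Gaussian matrices and independent multipliers.
2. **No dynamical isometry** (Theorem 3.2). At every inverse temperature $\beta$ and residual scale, the limiting squared singular values have tail $\exp(-(1+o(1))(\log x)^2/8\beta^2)$. Differentiating the Gaussian equivalent would instead give a compactly supported law.
3. **No freeness across layers** (Theorem 3.3). With two or more attention sublayers, the gain of the network strictly exceeds the product of the layer gains. We give the recursion that replaces the product rule, and show that the discrepancy can be exponential in the depth.

The main tool is a freeness lemma that assumes no independence. Concentration and permutation symmetry alone force Hadamard multipliers to be free from left and right multiplications, over a finite-dimensional algebra that records transposition.

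### 1.1 Related Work

**Spectra of attention.** Hayase and Karakida (2026) extended Gaussian equivalence to one multi-head layer, and Jerschow (2026) excluded outliers beyond the Perron mode. Both concern the forward pass of one layer with orthonormal inputs. The exact factorization (4.3) below appears in both. Nait Saada et al. (2025) treat deep centered attention and its gradient norms after replacing the attention matrices by independent Markov matrices. That replacement removes the query and key derivatives, which produce the tail and the factor $3^L$ found here.

**Jacobians.** Freeness for feedforward networks was justified by Pastur (2020), Yang (2020), and Collins and Hayase (2023). The tensor programs of Yang contain a fixed number of vectors, so they do not cover a growing context. Signal propagation theories for Transformers follow averaged norms and correlations (Noci et al., 2022; Cowsik et al., 2025). Sengupta et al. (2026) study Jacobian spectra of hyper-connections through an operator-valued Dyson equation. We know of no earlier theorem on the joint law of softmax layer Jacobians in the proportional regime.

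**Nonlinear matrices and free probability.** Our forward analysis continues Pennington and Worah (2017), Benigni and Péché (2021) and, for deep MLPs, Fan and Wang (2020). Hadamard multipliers acting against tensor products occur in the work of Benigni and Paquette (2025) on the neural tangent kernel. Au et al. (2021) obtain amalgamated freeness from permutation invariance for independent families of matrices. Our families are dependent, and are invariant only under permutations of rows and columns, not of all matrix entries.

## 2 Preliminaries

Let $n$ be the context length, $d$ the embedding dimension, $H$ the number of heads, $p=d/H$ the head width, and $d_1$ the MLP width. We let $d\to\infty$ with
$$n/d\to\gamma\in(0,\infty),\qquad d_1/d\to\gamma_1\in(0,\infty).$$
The number of heads, the depth $L$, the inverse temperature $\beta>0$ and the residual scale $\lambda>0$ are fixed. The input $X_0\in\mathbb R^{n\times d}$ is either deterministic with $X_0X_0^\top=I_n$, or has independent rows uniform on the unit sphere.

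The network is
$$X_l=\operatorname{Norm}\big(X_{l-1}+\lambda U_l(X_{l-1})\big),\qquad l=1,\dots,L,\tag{2.1}$$
where $\operatorname{Norm}$ rescales each row to unit length. All weight matrices are independent of each other and of $X_0$, with i.i.d. $\mathcal N(0,1)$ entries. Each sublayer is of one of two kinds.

An **attention sublayer** has weights $W_h^Q,W_h^K,W_h^V\in\mathbb R^{d\times p}$ and $W_h^O\in\mathbb R^{p\times d}$. With $u=(1,\dots,1)^\top/\sqrt n$,
$$U(X)=\frac1d\sum_{h=1}^H Y_hXW_h^VW_h^O,\qquad Y_h=\sqrt n\,(A_h-uu^\top),$$
$$A_h=\operatorname{softmax}(\beta S_h),\qquad S_h=\frac{XW_h^Q(W_h^K)^\top X^\top}{\sqrt p}.$$

An **MLP sublayer** has weights $W^I\in\mathbb R^{d\times d_1}$ and $W^O\in\mathbb R^{d_1\times d}$, and
$$U(X)=\frac{YW^O}{\sqrt d},\qquad Y=\frac{\phi(S)}{\sqrt{d_1}},\qquad S=XW^I.$$
Here $\phi\in C^2$ has bounded first and second derivatives, and $\mathbb E\phi(\chi)=0$ for $\chi\sim\mathcal N(0,1)$. In both cases we call $S$ a *score* and $Y$ a *feature matrix*.

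**Remark 2.1.** Removing the Perron mode $uu^\top$ and restoring the scale by a factor of order $\sqrt n$ is the deep model of Nait Saada et al. (2025). We keep the true softmax in every layer.

Put
$$f(x)=e^{\beta x-\beta^2/2}-1,\qquad \theta_1=e^{\beta^2}-1,\qquad \kappa=\theta_1-\beta^2 .$$
To treat both kinds of sublayer together, let $(\sigma,n_\sigma)$ be $(f,n)$ for attention and $(\phi,d_1)$ for an MLP. Set $\mu_\sigma=\mathbb E\sigma'(\chi)$ and $\kappa_\sigma=\mathbb E\sigma(\chi)^2-\mu_\sigma^2$. Then $\mu_f=\beta$ and $\kappa_f=\kappa$.

**Definition 2.2.** The layer Jacobian $J_l$ is the derivative of the map (2.1) at $X_{l-1}$. It is an operator on $\mathbb R^{n\times d}$ with the Frobenius inner product. We write $J_{l:1}=J_l\cdots J_1$. For an operator $J$, $\nu_J$ is the empirical law of its squared singular values, and $\operatorname{tr}$ is the normalized trace.

## 3 Jacobian Equivalence

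Attach to each score two new independent standard Gaussian matrices $\Xi$ and $\Theta$ of the same shape. The **equivalent network** starts from $\hat X_0=X_0$, uses the same weights, and makes the replacements in Table 1. Hats mark its matrices, and $\circ$ is the Hadamard product.

**Table 1.** The equivalent network.

| Object | Replacement |
|---|---|
| Feature matrix $Y$ | $\hat Y=(\mu_\sigma\hat S+\sqrt{\kappa_\sigma}\,\Xi)/\sqrt{n_\sigma}$ |
| Derivative of $Y$ | $\dot Y=\sigma'(\Theta)\circ\dot S/\sqrt{n_\sigma}$ |
| $\operatorname{Norm}$ in sublayer $l$ | the constant $s_l^{-1/2}$ for which $n^{-1}\operatorname{Tr}\hat X_l\hat X_l^\top\to1$ |

Here $\dot S$ is the derivative of the score at $\hat X=\hat X_{l-1}$ in a direction $\xi\in\mathbb R^{n\times d}$. The equivalent Jacobian is $\hat J_l\xi=s_l^{-1/2}(\xi+\lambda\dot U)$, where
$$\dot U=\frac1d\sum_h(\hat Y_h\xi+\dot Y_h\hat X)W_h^VW_h^O\qquad\text{or}\qquad \dot U=\frac{\dot YW^O}{\sqrt d}.\tag{3.1}$$
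For attention, $f'(\Theta)=\beta\Lambda$, where $\Lambda$ has i.i.d. log-normal entries of mean $1$ and variance $\theta_1$. The derivative of $\hat Y$ itself would have $1$ in place of $\Lambda$.

**Theorem 3.1 (Equivalence).** *Let $\mathcal P$ be a noncommutative polynomial in $L$ variables and their transposes. Almost surely, $\operatorname{tr}\mathcal P(J_1,\dots,J_L)$ and $\operatorname{tr}\mathcal P(\hat J_1,\dots,\hat J_L)$ converge to the same deterministic limit. Almost surely, $\nu_{\mathcal P(J)}$ and $\nu_{\mathcal P(\hat J)}$ converge weakly and in moments to the same deterministic law.*

Proposition 4.5 gives a finite rule for computing every limit moment. Let $\nu_L$ be the limit of $\nu_{J_{L:1}}$.

**Theorem 3.2 (Tail).** *If the first sublayer is an attention sublayer, then*
$$\lim_{x\to\infty}\frac{\log\nu_L([x,\infty))}{(\log x)^2}=-\frac1{8\beta^2}.$$

Define the network gain, the layer gain and the second moment of the token Gram matrix by
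$$e_l=\lim\operatorname{tr}(J_{l:1}^\top J_{l:1}),\qquad \rho_l=\lim\operatorname{tr}(J_l^\top J_l),\qquad m_l=\lim\tfrac1n\operatorname{Tr}(X_lX_l^\top)^2 .$$
Freeness of the $J_l$ would give $e_L=\rho_1\cdots\rho_L$.

**Theorem 3.3 (Gain).** *There are numbers $v_l$, with $v_0=e_0=1$, for which the following holds. At an attention sublayer $l$, write $(m,e,v)$ for the values at $l-1$ and put $a=1+\lambda^2\beta^2m$. Then $s:=s_l=a+\lambda^2\kappa$, $\rho_l=1+2\lambda^2\beta^2e^{\beta^2}/s$, and*
$$\begin{aligned}
e_l&=e+2\lambda^2\beta^2(\theta_1e+v)/s,\\
s^2(v_l-e_l)&=a^2(v-e)+2\lambda^2\beta^2v\,[a(m-1)+\gamma(a-1)]+r_l/H,\\
s^2(m_l-1)&=a^2(m-1)+\gamma\,[2s(s-1)+(a-1)^2]+r_l'/H .
\end{aligned}\tag{3.2}$$
*The terms $r_l,r_l'$, given in (5.5), are nonnegative and bounded uniformly in $H$. Moreover:*

*(i) If the network has at least two attention sublayers, then $e_L>\rho_1\cdots\rho_L$. In particular, the layer Jacobians are not asymptotically $*$-free.*

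*(ii) Suppose that all sublayers are attention sublayers and that $\kappa\le\gamma\beta^2$. Then $e_l$ and $\rho_l$ have limits $\bar e_l$ and $\bar\rho_l$ as $H\to\infty$. For every $\lambda>0$, as $L\to\infty$,*
$$\bar e_L=3^L\,L^{O(1)},\qquad \bar\rho_1\cdots\bar\rho_L=L^{c+o(1)},\qquad c=\frac{2\beta^2e^{\beta^2}}{3\gamma\beta^2-2\kappa}.$$

The hypothesis of (ii) holds, for example, at $\beta=\gamma=1$, where $c\approx3.5$.

**Remark 3.4 (Uncentered attention).** Restoring $uu^\top$ changes the Jacobian of $U_1$ by an operator of rank at most $d$. The proof of Theorem 3.1 therefore also gives the weak limit of the singular value law of the Jacobian of one standard, uncentered attention layer, scaled by $\sqrt n$.

**Remark 3.5 (Reductions).** All almost sure statements will come from summable probability bounds, so they depend only on the law at each size. We make two changes.

First, a deterministic $X_0$ is replaced by $X_0O$ with $O$ Haar distributed on $SO(d)$. By rotational invariance of the weights, this amounts in law to conjugating all Jacobians by one orthogonal operator.

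Second, $\operatorname{Norm}$ is replaced by the $2$-Lipschitz map $x\mapsto x/\max(|x|,\frac12)$, and a random input is written as $\operatorname{Norm}(W/\sqrt d)$ with $W$ Gaussian. Lemma 4.2(c) shows that this changes nothing *with overwhelming probability*, meaning outside an event of probability $O(d^{-D})$ for every $D$.

## 4 Equivalent Random Matrix Models

We first replace the normalizers by constants and linearize the forward pass. We then decouple the Hadamard multipliers from everything else.

Take the disjoint union of four index blocks of sizes $n,d,p,d_1$. Let $N$ be its size and $\Pi_a$ the block projections. Each matrix of the network is a corner of an $N\times N$ matrix. In this section $\operatorname{tr}$ is normalized by $N$ for matrices, and by $N^2$ for operators on $\mathbb R^{N\times N}$. The letter $K$ denotes constants.

Write $Z\prec\zeta$, or $Z=O_\prec(\zeta)$, if $\|Z\|_{L^q}\le N^\varepsilon\zeta$ for all $q,\varepsilon$ and all large $N$. This relation is stable under products and under maxima of polynomially many variables.

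We use as coordinates the Gaussian matrices divided by $\sqrt N$, together with $O$. Their joint law satisfies a logarithmic Sobolev inequality with constant $O(1/N)$ (Anderson et al., 2010, Sections 2.3 and 4.4). Hence, for locally Lipschitz $F$ and $q\ge2$ (Aida and Stroock, 1994),
$$\|F-\mathbb EF\|_{L^q}\le K_qN^{-1/2}\,\big\||\nabla F|\big\|_{L^q}.\tag{4.1}$$

The symbol $\partial$ denotes a derivative along a unit vector, and bounds on it are uniform in that vector. A matrix $B$ is **regular** if $\|B\|\prec1$ and $\|\partial B\|_F\prec1$. Sums, products and transposes of regular matrices are regular. A $C^1$ function $\psi$ is **tame** if $|\psi(x)|+|\nabla\psi(x)|\le Ke^{K|x|}$.

All matrices below are jointly **exchangeable**: their joint law is invariant under even permutations within each block. This holds for the input and the weights, and every operation used is equivariant.

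### 4.1 Regularity and Fluctuation of Normalizers

**Lemma 4.1 (Entries).** *If $B$ is regular and exchangeable, then $B_{ij}=\delta_{ij}\mathbb EB_{ii}+O_\prec(N^{-1/2})$, and $\mathbb EB_{ii}$ depends only on the block of $i$.*

*Proof.* By (4.1), $B_{ij}-\mathbb EB_{ij}\prec N^{-1/2}$. If $i\ne j$, then at least $N/K$ entries of row $i$ have the law of $B_{ij}$. Hence $\mathbb EB_{ij}^2\le KN^{-1}\mathbb E\|B\|^2$. ∎

**Lemma 4.2.** *In every sublayer the following hold.*

*(a) The matrices $X_l$, $S/\sqrt N$ and $Y$ are regular. If $\psi$ is tame, then $\max_{ij}|\psi(S_{ij})|\prec1$. If also $\mathbb E\psi(\chi)=0$, then $\psi(S)/\sqrt N$ is regular.*

*(b) For attention, $nA_{ij}=1+f(S_{ij})+O_\prec(N^{-1/2})$ and $\|Y-f(S)/\sqrt n\|_F\prec1$.*

*(c) Each row of $X_{l-1}+\lambda U_l$ has squared length $s_{l,N}+O_\prec(N^{-1/2})$, where $s_{l,N}\ge1-o(1)$ is deterministic.*

*(d) For $i\ne j$ in given blocks, let $z_{ij}$ list the entries $S_{ij}$ and $S_{ji}$ of all scores of the network for which they are defined. Then $z_{ij}$ converges in law to a standard Gaussian vector, and expectations of tame functions of it converge.*

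*Proof.* We use induction on $l$. Assume that $X=X_{l-1}$ is regular, with rows of length at most $1$, and of length exactly $1$ with overwhelming probability. This holds for $X_0$.

Each score has the form
$$S=XWV,\qquad (W,V)=\big(W^Q,\,(W^K)^\top X^\top/\sqrt p\big)\quad\text{or}\quad(W^I,\,I).$$
So $S/\sqrt N$ is regular. Put $C=XX^\top$ and $G=V^\top V$. Given $X$ and $V$, the score is centered Gaussian, and Lemma 4.1 gives
$$\operatorname{Cov}(S_{ij},S_{i'j'})=C_{ii'}G_{jj'},\qquad \max_{ij}|(C-I)_{ij}|+\max_{ij}|(G-I)_{ij}|\prec N^{-1/2}.\tag{4.2}$$
For fixed $t$ and large $N$, $\mathbb Ee^{tS_{ij}}\le(1-t^2/p)^{-p/2}$. Hence $\exp(K\max|S_{ij}|)\prec1$. This bounds $\max|\psi(S_{ij})|$ and gives $\|\partial\psi(S)\|_F\prec\sqrt N$.

Let $\mathbb E\psi(\chi)=0$. By (4.2) and $e^{KG_{jj}}\prec1$, the conditional mean of $\psi(S)$ has entries $O_\prec(N^{-1/2})$, and so has norm $O_\prec(\sqrt N)$. Lemma A.1 gives the same bound for the centered part. Thus $\psi(S)/\sqrt N$ is regular, which covers the MLP feature matrix.

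For attention, put $Z_i=1+n^{-1}\sum_jf(S_{ij})$. Then $\mathbb EZ_i-1\prec N^{-1/2}$ and $\partial Z_i\prec1$, so $Z_i-1\prec N^{-1/2}$. Also $Z_i^{-1}\le K\exp(\beta\max|S_{ij}|)\prec1$. Since $Au=u$,
$$nA_{ij}=\frac{1+f(S_{ij})}{Z_i},\qquad Y=\operatorname{diag}(Z)^{-1}\frac{f(S)}{\sqrt n}(I-uu^\top).\tag{4.3}$$
This proves (b) and $\|Y\|\prec1$. The derivative of a softmax row with value $\alpha$ is $\operatorname{diag}(\alpha)-\alpha\alpha^\top$, of norm at most $\max_j\alpha_j\prec1/n$. Hence $\|\partial Y\|_F\prec1$.

It follows that $\tilde X=X+\lambda U_l$ is regular, and so is $X_l=\operatorname{Norm}(\tilde X)$. Lemma 4.1 applied to $\tilde X\tilde X^\top$ gives (c). The lower bound on $s_{l,N}$ holds because $W^O$ is centered. In particular, the rows of $X_l$ have unit length with overwhelming probability, which closes the induction.

For (d), condition on $V$ and everything that precedes $W$. By (4.2), the new coordinates of $z_{ij}$ are centered Gaussian with covariance tending to the identity. Induction on characteristic functions gives convergence in law. The exponential moments above give uniform integrability. ∎

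The forward matrices of the equivalent network are polynomials in $X_0$ and the scaled Gaussian matrices. They are therefore regular, with norms bounded by constants with overwhelming probability.

### 4.2 Gaussian Equivalence at Every Depth

Let $\mathcal A$ be the algebra generated by the $\Pi_a$, the scaled weights $W/\sqrt N$, the $X_l$, the feature matrices, and their transposes.

**Proposition 4.3.** *The expected normalized trace of every word in these generators converges, and the limit is the same in both networks. Also $s_{l,N}\to s_l$.*

*Proof.* Reveal the weights one at a time, within a head in the order $W^K,W^Q,W^V,W^O$. Assume the claim for the matrices revealed so far, and let $W$ be the next weight. Suppose that it completes a score $S=XWV$; otherwise omit $R$ below. Put
$$w=W/\sqrt N,\qquad \psi(x)=\sigma(x)-\mu_\sigma x,\qquad R=\psi(S)/\sqrt N .$$
Then $\mathbb E\psi(\chi)=\mathbb E\psi'(\chi)=0$ and $\mathbb E\psi(\chi)^2=\kappa_\sigma$.

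Let $\mathcal Q$ be a word in the old matrices and $w,w^\top,R,R^\top$, supported on the corner of $w$ or of $R$, respectively. We claim the Schwinger–Dyson equations
$$\mathbb E\operatorname{tr}(w^\top\mathcal Q)=\sum_{\mathcal Q=BwB'}\mathbb E\operatorname{tr}B\;\mathbb E\operatorname{tr}B'+o(1),\tag{4.4}$$
$$\mathbb E\operatorname{tr}(R^\top\mathcal Q)=\kappa_\sigma\sum_{\mathcal Q=BRB'}\mathbb E\operatorname{tr}B\;\mathbb E\operatorname{tr}B'+o(1).\tag{4.5}$$
Expectations of products of traces factor by (4.1). We use two bounds, for regular $B,B'$ and tame $\varphi$:
$$N^{-2}\sum_{ij}B_{ii}\varphi(S_{ij})B'_{jj}\prec N^{-1/2}\quad\text{if }\mathbb E\varphi(\chi)=0,\tag{4.6}$$
$$N^{-2}\sum_{ij}|B_{ij}B'_{ij}|\prec N^{-1}.\tag{4.7}$$
The first follows from $\|\varphi(S)\|\prec\sqrt N$, and the second from Cauchy–Schwarz.

*Proof of (4.4).* Gaussian integration by parts turns the left side into $N^{-2}\sum_{ij}\mathbb E[\partial\mathcal Q_{ij}/\partial w_{ij}]$. Write $B$ and $B'$ for the subwords on either side of the differentiated letter. A letter $w$ gives the main term. A letter $w^\top$ is negligible by (4.7). The letters $R$ and $R^\top$ give
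$$N^{-2}\sum_{ij}(XB)_{ii}\psi'(S_{ij})(B'V)_{jj},\qquad N^{-2}\sum_{ij}(XB)_{ij}\psi'(S_{ij})(B'V)_{ij}.$$
These are negligible by (4.6) and (4.7).

*Proof of (4.5).* Let $g(x)=e^{x^2/2}\int_x^\infty\psi(t)e^{-t^2/2}dt$, which solves Stein's equation $\psi=xg-g'$. It is tame because $\mathbb E\psi(\chi)=0$. Integration by parts gives $\mathbb Eg(\chi)=0$ and $\mathbb E(g\psi')(\chi)=\kappa_\sigma$.

Let $\partial_{ij}$ be the derivative in $w$ along $X^\top\mathbf e_i\mathbf e_j^\top V^\top$. Integrating by parts against $S_{ij}$,
$$\mathbb E\operatorname{tr}(R^\top\mathcal Q)=N^{-2}\sum_{ij}\mathbb E\big[g(S_{ij})\,\partial_{ij}\mathcal Q_{ij}\big]+N^{-3/2}\sum_{ij}\mathbb E\big[(C_{ii}G_{jj}-1)g'(S_{ij})\mathcal Q_{ij}\big].$$
The last term is $O_\prec(N^{-1/2})$, by (4.2) and $\sum|\mathcal Q_{ij}|\prec N^{3/2}$. In the first term, the letters $w$ and $w^\top$ are negligible by (4.6) with $\varphi=g$ and by (4.7).

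For the other letters, $\partial_{ij}R=\psi'(S)\circ(C\mathbf e_i\mathbf e_j^\top G)$. A letter $R$ therefore contributes
$$N^{-2}\operatorname{Tr}\big[g(S)^\top(B\circ C)\,\psi'(S)\,(B'\circ G)\big].$$
By (4.2), $B\circ C$ and $B'\circ G$ differ from the diagonal parts of $B$ and $B'$ by $O_\prec(1)$ in Frobenius norm. Since $\|g(S)\|,\|\psi'(S)\|\prec\sqrt N$, passing to the diagonal parts costs $O_\prec(N^{-1/2})$. Then (4.6) with $\varphi=g\psi'-\kappa_\sigma$ gives the main term.

A letter $R^\top$ contributes $N^{-2}\sum_{ij}g(S_{ij})\langle x^{ij},\psi'(S)y^{ij}\rangle$, where $x^{ij}_k=C_{ki}B'_{kj}$ and $y^{ij}_k=B_{ik}G_{jk}$. By (4.2),
$$|x^{ij}|\le|B'_{ij}|+O_\prec(N^{-1/2}),\qquad |y^{ij}|\le|B_{ij}|+O_\prec(N^{-1/2}).$$
So $\sum_{ij}|x^{ij}||y^{ij}|\prec N$, and the contribution is $O_\prec(N^{-1/2})$. This proves (4.5).

By cyclicity and transposition, every trace containing a new letter is a left side of (4.4) or (4.5). The right sides have fewer new letters, so all limits exist and are determined by the old ones. The equivalent network, with $\sqrt{\kappa_\sigma}\,\Xi/\sqrt N$ in place of $R$, satisfies the same equations by the argument for (4.4).

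Finally, by Lemma 4.2, $Y$ differs from $(\mu_\sigma S+\sqrt NR)/\sqrt{n_\sigma}$, and $X_l$ from $s_{l,N}^{-1/2}\tilde X$, by $O_\prec(1)$ in Frobenius norm. Such errors do not affect limits of traces. The number $s_{l,N}=n^{-1}\mathbb E\operatorname{Tr}\tilde X\tilde X^\top$ is itself such a trace, so it tends to $s_l$. ∎

### 4.3 Freeness of Hadamard Multipliers

We now work with operators on $\mathbb R^{N\times N}$. Their entries are indexed by pairs of **sites** $y=(i,j)$. Put $y^\top=(j,i)$, and let $\mathsf T$ be the transposition operator. The **type** of $y$ is the pair of blocks containing $i$ and $j$. We use three $*$-algebras, with bounded deterministic coefficients.

- **Tensor operators** are sums of maps $\xi\mapsto B\xi B'$ and $\xi\mapsto B\xi^\top B'$ with $B,B'\in\mathcal A$.
- **Local operators** have the form $D_1+D_2\mathsf T$. Each $D_k$ multiplies the entry at $y$ by a tame function of $z_y$, and the function may depend on the type of $y$. In the equivalent network, $z_y$ lists entries of the matrices $\Theta$ instead of the scores.
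- **Constant operators** form the finite-dimensional algebra $\mathcal B$ spanned by $\xi\mapsto\Pi_a\xi\Pi_b$ and $\xi\mapsto\Pi_a\xi^\top\Pi_b$. They are both tensor and local.

By Lemma 4.2(a), a tensor operator $M$ and a local operator $D$ satisfy
$$\|M\|+\|\partial M\|+\|D\|\prec1,\qquad \|\partial D\|_F\prec\sqrt N.\tag{4.8}$$

Call an operator $\mathcal W$ **diffuse** if $\|\mathcal W\|\prec1$ and $\mathcal W_{yz}\prec N^{-1/2}$ uniformly over off-diagonal sites $y,z$, including $y=z$. A local operator has entries only at $(y,y)$ and $(y,y^\top)$, and only $N$ sites are diagonal. Therefore
$$\operatorname{tr}(D\mathcal W)\prec N^{-1/2}\qquad\text{for $D$ local and $\mathcal W$ diffuse.}\tag{4.9}$$

Define $\mathsf EM\in\mathcal B$ by replacing each $B$ and $B'$ by the diagonal part of its expectation. By Lemma 4.1, $M-\mathsf EM$ is diffuse. Define $\mathsf ED\in\mathcal B$ by replacing each function of $z_y$ by its expectation at an off-diagonal site of that type. Call $D$ **centered** if $\mathsf ED=0$.

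**Lemma 4.4 (Alternating words are diffuse).** *Let $M_1,\dots,M_k$ be diffuse tensor operators. Let $D_1,\dots,D_{k-1}$ be centered local operators, set to zero on the diagonal sites. Then $\mathcal W=M_1D_1M_2\cdots D_{k-1}M_k$ is diffuse.*

*Proof.* The case $k=1$ is the hypothesis. Let $k\ge2$, assume the claim for shorter words, and fix off-diagonal sites $y,z$.

*Fluctuation.* By (4.8), a derivative falling on some $M_r$ contributes $O_\prec(1)$ to $\partial\mathcal W_{yz}$. A derivative falling on $D_r$ contributes $(\mathcal W'\,\partial D_r\,\mathcal W'')_{yz}$, where $\mathcal W'$ is a shorter word and hence diffuse. Each column of $\partial D_r$ has at most two nonzero entries, so Cauchy–Schwarz bounds this by
$$\sqrt2\,\max_{x\text{ off-diagonal}}|\mathcal W'_{yx}|\;\|\partial D_r\|_F\,\|\mathcal W''\|\prec N^{-1/2}\sqrt N=1 .$$
By (4.1), $\mathcal W_{yz}-\mathbb E\mathcal W_{yz}\prec N^{-1/2}$.

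*Mean when $z\notin\{y,y^\top\}$.* Then $z$ has an index that does not occur in $y$. Its orbit under the permutations fixing $y$ has at least $N/K$ elements. Hence $\mathbb E\mathcal W_{yz}^2\le KN^{-1}\mathbb E\|\mathcal W\|^2\prec N^{-1}$.

*Mean when $z\in\{y,y^\top\}$.* The numbers $\mathbb E\mathcal W_{yy}$ and $\mathbb E\mathcal W_{yy^\top}$ depend only on the type of $y$. Averaging over that type, it suffices to show that $\mathbb E\operatorname{tr}(\mathcal Wb)\prec N^{-1/2}$ for $b\in\mathcal B$. Write $M_kbM_1=M+b'$, with $M$ a diffuse tensor operator and $b'\in\mathcal B$. By cyclicity,
$$\operatorname{tr}(\mathcal Wb)=\operatorname{tr}(D_1M_2\cdots D_{k-1}M)+\operatorname{tr}(D_1M_2\cdots D_{k-1}b').$$
The first term pairs $D_1$ with a word having $k-1$ tensor letters, so (4.9) applies. If $k\ge3$, the second term pairs the local operator $D_{k-1}b'D_1$ with $M_2\cdots M_{k-1}$, so (4.9) applies again. If $k=2$, it is $\operatorname{tr}(D_1b')$, which has mean zero. ∎

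**Proposition 4.5 (Freeness).** *Fix a word in tensor and local operators whose coefficients and functions do not depend on $N$. Its normalized trace converges, almost surely and in expectation, to the same limit in both networks. In the limit, the tensor and local operators are free with amalgamation over $\mathcal B$.*

*Proof.* Let $a_1\cdots a_k$ alternate between the two algebras, and let $b\in\mathcal B$. We first show that
$$\mathbb E\operatorname{tr}\big[(a_1-\mathsf Ea_1)\cdots(a_k-\mathsf Ea_k)\,b\big]\to0.\tag{4.10}$$
Setting the local factors to zero on the diagonal sites is a change of rank $O(N)$ and costs $O_\prec(1/N)$. If a tensor factor is present, cyclicity and Lemma 4.4 put the trace in the form (4.9). Otherwise there is a single centered local factor, and the mean is zero.

Now expand (4.10). Every term other than $a_1\cdots a_kb$ contains some $\mathsf Ea_i$, which can be absorbed into a neighbor. Such a term is a linear combination of shorter words. Its coefficients converge, to the same limits in both networks, by Proposition 4.3 and Lemma 4.2(d). Traces of constant operators converge, so induction on $k$ gives convergence of the expectations. In the limit, (4.10) is the definition of freeness over $\mathcal B$.

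By (4.8), the trace of a word has gradient $O_\prec(1)$. Then (4.1) and the Borel–Cantelli lemma give almost sure convergence. ∎

### 4.4 Proof of Theorem 3.1

Let $J_l^0$ be given by the formula for $\hat J_l$, but with the true $X$ and $Y$, with $S$ in place of $\Theta$, and with $s_{l,N}$ in place of $s_l$. It is a polynomial in tensor and local operators of the true network.

The derivative of $\operatorname{Norm}$ at a row $x$ is $|x|^{-1}(I-xx^\top/|x|^2)$. The derivative of a softmax row is $\operatorname{diag}(\alpha)-\alpha\alpha^\top$. Dropping the rank-one term in every row changes $J_l$ by an operator of rank $O(N)$ and norm $O_\prec(1)$. By Lemma 4.2(b,c), what remains differs from $J_l^0$ by $O_\prec(N^{-1/2})$ in operator norm. Hence
$$\|J_l\|\prec1,\qquad \|\mathcal P(J)-\mathcal P(J^0)\|_F\prec\sqrt N .$$
The dimension is of order $N^2$, so this error affects neither normalized traces nor, by the Hoffman–Wielandt inequality, singular value laws. Proposition 4.5 now gives the statement about traces.

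Weak convergence needs a truncation, since laws with log-normal tails need not be determined by their moments. For $t\ge1$, choose a tame function $f_t'$ that equals $f'$ on $(-\infty,t]$ and satisfies $0\le f'_t\le\min(f',2f'(t))$. Use it in the multipliers of $J^0_l$ and $\hat J_l$.

The truncated equivalent operators have bounded norm. So the limit moments are those of a compactly supported law $\nu^t$, and both truncated models converge weakly to $\nu^t$. The rank of the change in a multiplier is at most the number of entries of $S$, or of $\Theta$, that exceed $t$. By Proposition 4.5 applied to smooth majorants of an indicator, their limiting proportion is at most $\mathbb P(\chi>t)$. By the rank inequality, the laws $\nu^t$ converge in Kolmogorov distance to a law $\nu$ with
$$d_{\mathrm{Kol}}(\nu,\nu^t)\le K\,\mathbb P(\chi>t),\tag{4.11}$$
and both untruncated models converge weakly to $\nu$. All their moments converge, so by uniform integrability the limits are the moments of $\nu$. ∎

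## 5 The Spectrum of the Jacobian

By Theorem 3.1 we may work in the equivalent network. We drop the hats.

### 5.1 The Tail: Proof of Theorem 3.2

**Upper bound.** Truncate at $t$, split each multiplier into its mean and its centered part, and expand $J_{L:1}$. The result is a bounded number of words
$$M_kD_kM_{k-1}\cdots D_1M_0,$$
where the $D_r$ are centered multipliers from increasing sublayers and the $M_r$ are tensor operators.

For $0<r<k$, the operator $M_r$ is linear in the weight $W^Q$ or $W^I$ that belongs to $D_{r+1}$. It therefore has mean zero, and is centered over $\mathcal B$ in the limit. All letters have bounded norm, so the limit trace defines a tracial von Neumann algebra, in which Lemma A.3 applies to $D_kM_{k-1}\cdots D_1$.

The norms $\|M_r\|$ and $\|D_r\|_*$ are bounded uniformly in $t$, and $\|D_r\|\le Ke^{\beta t}$. Thus $\nu^t$ is supported in $[0,Ke^{2\beta t}]$, and (4.11) gives
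$$\nu_L\big((Ke^{2\beta t},\infty)\big)\le K\,\mathbb P(\chi>t).\tag{5.1}$$
This is the upper bound in the theorem. It also shows that $\mathfrak m_q=\int x^q\,d\nu_L$ is at most $\exp(2\beta^2q^2+O(q))$.

**Lower bound.** For an integer $q\ge1$, use the norm $\|J\|_{2q}=(\mathbb E\operatorname{tr}(J^\top J)^q)^{1/2q}$, which conditional expectations contract. The constants below do not depend on $q$.

Averaging $J_l$ over its output weights gives $s_l^{-1/2}I$. Doing this for $l=L,\dots,2$ in turn gives $\|J_1\|_{2q}\le K\|J_{L:1}\|_{2q}$. Subtracting from $J_1$ its average over the matrix $\Lambda$ of the first head then gives
$$\|MDM'\|_{2q}\le K\|J_{L:1}\|_{2q}.$$
Here $D$ is Hadamard multiplication by $\Lambda-1$, $M'\xi=\dot S/\sqrt n$, and $M\eta=\eta X_0W^VW^O/d$.

The entries of $D$ are centered, independent, and independent of $M$ and $M'$. Therefore
$$\mathbb E\operatorname{Tr}\big[D^{2q-1}M^\top(MDM')M'^\top\big]=\mathbb E(\Lambda_{11}-1)^{2q}\sum_y\mathbb E(M^\top M)_{yy}\,\mathbb E(M'M'^\top)_{yy}.$$
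At off-diagonal sites, the last two expectations tend to $1/H$ and $2/\gamma$. Also $\|M\|,\|M'\|\le K$ with overwhelming probability. Hölder's inequality gives
$$\lim\|MDM'\|_{2q}\ge\|\Lambda_{11}-1\|_{L^{2q}}/K.$$
Since $\mathbb E\Lambda_{11}^{2q}=e^{\beta^2q(2q-1)}$, we conclude that $\mathfrak m_q=\exp(2\beta^2q^2+O(q))$.

Fix $\varepsilon\in(0,1)$ and put $j=\lceil\varepsilon q\rceil$. Comparison with $\mathfrak m_{q-j}$ and $\mathfrak m_{q+j}$ shows that the region $|\log x-4\beta^2q|\ge4\beta^2j$ contributes at most $\exp(2\beta^2(q^2-j^2)+O(q))=o(\mathfrak m_q)$ to $\mathfrak m_q$. Hence
$$\nu_L\big([e^{4\beta^2(q-j)},\infty)\big)\ge\exp\big(2\beta^2q^2-4\beta^2q(q+j)-O(q)\big).$$
Let $q\to\infty$ and then $\varepsilon\to0$. ∎

### 5.2 The Gain: Proof of Theorem 3.3

In this subsection $\operatorname{tr}=n^{-1}\operatorname{Tr}$ for matrices of any size. Let $\xi_0$ be an independent $n\times d$ matrix with $\mathcal N(0,1/d)$ entries, and put $\xi_l=J_{l:1}\xi_0$. Then
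$$e_l=\lim\mathbb E\operatorname{tr}\xi_l\xi_l^\top,\qquad v_l:=\lim\tfrac12\,\mathbb E\operatorname{tr}(X_l^\top\xi_l+\xi_l^\top X_l)^2 .$$
Averaging over $\xi_0$ turns a trace that is quadratic in $\xi_l$ into a trace covered by Proposition 4.5. So these limits exist, as do those in (5.5), and $e_0=v_0=1$.

We use three facts.

- We have $\|\xi_l\|\prec1$ and $\max|\dot S_{ij}|\prec1$. This follows by induction, with Lemma A.1 applied to $\sigma'(\Theta)\circ\dot S$ given $\dot S$.
- A trace that is linear in $\xi_0$ is conditionally centered Gaussian, of size $O_\prec(1/n)$.
- Traces and diagonal entries of elements of $\mathcal A$ may be replaced by constants, by Lemma 4.1.

**Set-up.** Consider an attention sublayer with input $(X,\xi)$. Put
$$C=XX^\top,\quad E=\xi\xi^\top,\quad F=\xi X^\top,\quad \Sigma=X^\top X,\quad \dot\Sigma=X^\top\xi+\xi^\top X .$$
Then $\frac12\operatorname{tr}\dot\Sigma^2=\operatorname{tr}CE+\operatorname{tr}F^2$. For one head let $\Omega=W^Q(W^K)^\top/\sqrt p$, $P=YX$ and $\dot P=Y\xi+\dot YX$. Explicitly,
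$$\sqrt n\,P=\beta X\Omega\Sigma+\sqrt\kappa\,\Xi X,$$
$$\sqrt n\,\dot P=\beta(X\Omega\dot\Sigma+\xi\Omega\Sigma)+\sqrt\kappa\,\Xi\xi+\beta\big((\Lambda-1)\circ\dot S\big)X.\tag{5.2}$$
Define
$$C_+=C+\frac{\lambda^2}H\sum_hP_hP_h^\top,\qquad E_+=E+\frac{\lambda^2}H\sum_h\dot P_h\dot P_h^\top,\qquad F_+=F+\frac{\lambda^2}H\sum_h\dot P_hP_h^\top .$$
The identities below hold for limits of expectations.

**Step 1: average over $W^V$ and $W^O$.** Lemma A.2, applied to the products $W_h^VW_h^O/\sqrt p$, gives $s=\operatorname{tr}C_+$ and
$$se_l=\operatorname{tr}E_+,\qquad s^2v_l=\operatorname{tr}C_+E_++\operatorname{tr}F_+^2,\qquad s^2m_l=\operatorname{tr}C_+^2+2\gamma s(s-1).\tag{5.3}$$
Indeed, contractions of the form $UU^\top$ produce $C_+,E_+,F_+$. In $m_l$, contractions of the form $U^\top U$ add $2\gamma(s-1)+\gamma(s-1)^2$, and the third term of (A.1) adds $\gamma(s-1)^2$. In $v_l$, each such additional term has a factor $\operatorname{tr}P^\top\dot P$. This factor is linear in $\xi_0$, so these terms vanish.

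**Step 2: average over $\Lambda$.** The last term of (5.2) is centered with independent multipliers, so it pairs only with itself. It adds to $E_+$ a diagonal matrix of normalized trace $\lambda^2\beta^2\theta_1n^{-2}\|\dot S\|_F^2$, whose expectation tends to $2\lambda^2\beta^2\theta_1e$. The diagonal entries of $C_+$ tend to $s$. The contribution to $\operatorname{tr}F_+^2$ is at most $Kn^{-2}\sum_{ij}\dot S_{ij}^2(XP^\top)_{ji}^2\prec1/n$. By (5.3), this term adds the same amount $2\lambda^2\beta^2\theta_1e/s$ to $e_l$ and to $v_l$. We now omit it.

**Step 3: average over $\Omega$ and $\Xi$.** Up to traces that are linear in $\xi_0$, the conditional means are
$$\bar C_+=aC+\lambda^2\kappa I,\qquad \bar E_+=aE+\lambda^2\beta^2(\operatorname{tr}\dot\Sigma^2)\,C+\lambda^2\kappa(\operatorname{tr}E)\,I,\qquad \bar F_+=aF.$$
Their traces, with Step 2, give $s=a+\lambda^2\kappa$ and the first line of (3.2). They also give
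$$\begin{aligned}\operatorname{tr}\bar C_+^2-s^2&=a^2(m-1),\\ \operatorname{tr}\bar C_+\bar E_++\operatorname{tr}\bar F_+^2-s\operatorname{tr}\bar E_+&=a^2(v-e)+2\lambda^2\beta^2a(m-1)v.\end{aligned}\tag{5.4}$$

Distinct heads are independent. It remains to add, with weight $\lambda^4/H$, the second and third terms of (A.1) for a single head.

Up to negligible terms, the conditional means of $P^\top P$ and $P^\top\dot P$ are $\beta^2\Sigma^2+\kappa\Sigma$ and $\Phi=\beta^2\Sigma\dot\Sigma+\kappa X^\top\xi$. So the second term adds $r_l/H$ to $s^2v_l$ and $r_l'/H$ to $s^2m_l$, where
$$r_l=\frac{\lambda^4}2\lim\mathbb E\operatorname{tr}(\Phi+\Phi^\top)^2,\qquad r'_l=\lambda^4\lim\mathbb E\operatorname{tr}(\beta^2\Sigma^2+\kappa\Sigma)^2 .\tag{5.5}$$

The third term equals $(n/p)\beta^4m^2$ for $\operatorname{tr}(PP^\top)^2$, and $2(n/p)\beta^4mv$ for $\operatorname{tr}PP^\top\dot P\dot P^\top$. It vanishes for $\operatorname{tr}(\dot PP^\top)^2$, where it has a factor $\operatorname{tr}\Sigma\dot\Sigma$ or $\operatorname{tr}X^\top\xi$. Since $n/(pH)\to\gamma$, it adds $\gamma(a-1)^2$ to $s^2m_l$ and $2\gamma\lambda^2\beta^2(a-1)v$ to $s^2v_l$. Together with (5.3) and (5.4), this proves (3.2). Applying the first line to a fresh Gaussian $\xi$, for which $e=v=1$, gives $\rho_l$.

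**MLP sublayers.** The same steps apply with $Y,\dot Y$ in place of $P,\dot P$ and with $a=1+\lambda^2\mu_\phi^2$. Now $\bar C_+=aC+\lambda^2\kappa_\phi I$, $\bar E_+=aE$ and $\bar F_+=aF$. The mean of $Y^\top\dot Y$ is proportional to $\operatorname{tr}X^\top\xi$ and is negligible. Thus
$$e_l=\rho_le,\qquad \rho_l=\frac{1+\lambda^2\mathbb E\phi'(\chi)^2}{s},\qquad s^2(v_l-e_l)=a^2(v-e).\tag{5.6}$$

**Uniformity in $H$.** Stack the $W_h^O$ into a $d\times d$ matrix $W^O$. Then $U=ZW^O/\sqrt d$, where
$$Z=\beta X\,\frac{[W_1^Q,\dots,W_H^Q]}{\sqrt d}\bigoplus_h\frac{(W_h^K)^\top\Sigma W_h^V}{\sqrt{pn}}+\sqrt\kappa\,\frac{[\Xi_1XW_1^V,\dots,\Xi_HXW_H^V]}{\sqrt{nd}} .$$
Condition on $X$ and on the $W_h^V$, whose norms are at most $3\sqrt d$ with overwhelming probability. Each $p\times p$ block is Gaussian, with covariance at most $K\|X\|^4/p$ times the identity. The last matrix is Gaussian, with covariance at most $K\|X\|^2/n$ times the identity.

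Hence $\|U\|\le K(\|X\|+\|X\|^3)$ with overwhelming probability, where $K$ does not depend on $H$. MLP sublayers obey a similar bound. So $\|X_l\|\le b_l$ for constants $b_l$ independent of $H$. Since $v_l\le2b_l^2e_l$, the numbers $m_l,e_l,v_l,r_l,r_l'$ are all bounded uniformly in $H$.

**Proof of (i).** We have $m\ge1$ and $a>1$ in (3.2). By (3.2) and (5.6), $v_l\ge e_l$ for all $l$, and the inequality is strict from the first attention sublayer on. The first line of (3.2) can be written as
$$e_l=\rho_le_{l-1}+2\lambda^2\beta^2(v_{l-1}-e_{l-1})/s_l .$$
So $e_l\ge\rho_le_{l-1}$ in every sublayer, strictly at the second attention sublayer.

**Proof of (ii).** By induction on $l$, the limits as $H\to\infty$ exist and solve (3.2) with $r_l=r_l'=0$. For this solution,
$$s^2(\bar m_l-m)=-(s^2-a^2)(m-1)+2\gamma s(s-1)+\gamma(a-1)^2 .$$
We have $s^2-a^2\le2s\lambda^2\kappa$ and $\gamma(s-1)\ge\gamma\lambda^2\beta^2m\ge\lambda^2\kappa m$. Thus $\bar m_l-m\ge\gamma(a-1)^2/s^2$, which is bounded below by a positive constant for $m\ge1$. So $\bar m_l\to\infty$, and the increments tend to $3\gamma-2\kappa/\beta^2$. Therefore
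$$s_l\sim\lambda^2(3\gamma\beta^2-2\kappa)\,l,\qquad \bar\rho_l=1+\frac{c+o(1)}{l},$$
which gives the asymptotics of the product.

Next, $a/s$ and $\lambda^2\beta^2m/s$ are both $1+O(1/l)$. Since $0<e\le v$, the first two lines of (3.2) give $\bar v_l=(3+O(1/l))\,\bar v_{l-1}$. Hence $\bar v_l=3^ll^{O(1)}$. Finally,
$$2\lambda^2\beta^2\,\bar v_{l-1}/s_l\le\bar e_l\le\bar v_l .\qquad∎$$

## 6 Discussion

### 6.1 Why Gains Do Not Multiply

Attention responds most strongly to perturbations that change $X^\top X$, and $v_l$ measures this change. A layer gain $\rho_l$ is computed from an isotropic perturbation, for which $v=e$. A perturbation that has already passed through attention is aligned with the tokens, so $v>e$. Once $m_l$ is large, the cubic term $X\Omega X^\top X$ dominates the branch. Its query, key and value factors contribute equally to $v_l$, which explains the base $3$.

### 6.2 Scope

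The limits in Theorem 3.3(ii) are taken in the order $d$, then $H$, then $L$. We do not determine the growth rate in $L$ at fixed $H$. Theorem 3.2 concerns the limiting law, not the largest singular value at finite size.

Lemma 4.4 uses only exchangeability, concentration and the bounds (4.8), so it is not tied to the architecture (2.1). Causal masks break exchangeability, and uncentered attention in depth breaks the norm bounds. Both cases remain open here, as does an inverse temperature that grows with the context length.

## 7 Conclusion

In the proportional regime, the Jacobians of a deep centered Transformer are described by a Gaussian forward pass and by independent multipliers, which are log-normal for the softmax. Freeness holds between these multipliers and the left and right multiplications, but it fails between layers. The resulting spectrum is unbounded at every temperature, and its mean can exceed the layer-by-layer prediction by a factor exponential in the depth.

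## References

- Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.* 1.
- Anderson, G., Guionnet, A. and Zeitouni, O. (2010). *An Introduction to Random Matrices.* Cambridge University Press.
- Au, B., Cébron, G., Dahlqvist, A., Gabriel, F. and Male, C. (2021). Freeness over the diagonal for large random matrices. *Ann. Probab.* 49.
- Benigni, L. and Paquette, E. (2025). Eigenvalue distribution of the neural tangent kernel in the quadratic scaling. Preprint.
- Benigni, L. and Péché, S. (2021). Eigenvalue distribution of some nonlinear models of random matrices. *Electron. J. Probab.* 26.
- Collins, B. and Hayase, T. (2023). Asymptotic freeness of layerwise Jacobians caused by invariance of multilayer perceptron: the Haar orthogonal case. *Comm. Math. Phys.* 397.
- Cowsik, A., Nebabu, T., Qi, X.-L. and Ganguli, S. (2025). Geometric dynamics of signal propagation predict trainability of transformers. *Phys. Rev. E.*
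- Fan, Z. and Wang, Z. (2020). Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. *NeurIPS.*
- Hayase, T., Collins, B. and Karakida, R. (2026). Gaussian equivalence for self-attention: asymptotic spectral analysis of attention matrix. *AISTATS*; arXiv:2510.06685.
- Hayase, T. and Karakida, R. (2026). Gaussian equivalence for multi-head self-attention. arXiv:2610.10033.
- Jerschow, A. (2026). Bulk-edge sticking beyond the Perron mode in Gaussian softmax attention. arXiv:2609.23949.
- Nait Saada, T., Naderi, A. and Tanner, J. (2025). Mind the gap: a spectral analysis of rank collapse and signal propagation in attention layers. arXiv:2410.07799.
- Noci, L. et al. (2022). Signal propagation in transformers: theoretical perspectives and the role of rank collapse. *NeurIPS.*
- Pastur, L. (2020). On random matrices arising in deep neural networks: Gaussian case. arXiv:2001.06188.
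- Pennington, J., Schoenholz, S. and Ganguli, S. (2017). Resurrecting the sigmoid in deep learning through dynamical isometry. *NeurIPS.*
- Pennington, J., Schoenholz, S. and Ganguli, S. (2018). The emergence of spectral universality in deep networks. *AISTATS.*
- Pennington, J. and Worah, P. (2017). Nonlinear random matrix theory for deep learning. *NeurIPS.*
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Ricard, É. and Xu, Q. (2006). Khintchine type inequalities for reduced free products and applications. *J. Reine Angew. Math.* 599.
- Schoenholz, S., Gilmer, J., Ganguli, S. and Sohl-Dickstein, J. (2017). Deep information propagation. *ICLR.*
- Sengupta, B., Wang, J. and Brunswic, L. (2026). JPmHC dynamical isometry via orthogonal hyper-connections. arXiv:2602.18308.
- Yang, G. (2020). Tensor programs III: neural matrix laws. arXiv:2009.10685.

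# Supplementary Materials

## A Lemmas

**Lemma A.1 (Entrywise functions).** *Let $S$ be a centered Gaussian matrix with at most $N$ rows and columns, whose covariance is at most $\tau^2$ times the identity. Let $\Psi_{ij}=\psi_{ij}(S_{ij})$ with $\psi_{ij}$ tame. Then*
$$\big\|\,\|\Psi-\mathbb E\Psi\|\,\big\|_{L^q}\le K_q\,\tau\sqrt N\,\Big\|\max_{ij}|\psi'_{ij}(S_{ij})|\Big\|_{L^q}.$$

*Proof.* The Maurey–Pisier inequality (Pisier, 1986) states that
$$\mathbb E\,\Gamma\big(F(S)-\mathbb EF(S)\big)\le\mathbb E\,\Gamma\big(\tfrac\pi2DF(S)[S']\big)$$
for convex $\Gamma$ and an independent copy $S'$ of $S$. Take $F(S)=\Psi$ and $\Gamma=\|\cdot\|^q$.

Given $S$, the matrix $DF(S)[S']=(\psi'_{ij}(S_{ij})S'_{ij})$ is Gaussian, with covariance at most $\tau^2\max|\psi'_{ij}(S_{ij})|^2$ times the identity. Adding an independent Gaussian matrix makes the covariance equal to this bound, and by Jensen's inequality does not decrease $\mathbb E\,\Gamma$. A standard Gaussian matrix has norm $O(\sqrt N)$ in $L^q$. ∎

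**Lemma A.2 (Fourth moments).** *Let $\operatorname{tr}=n^{-1}\operatorname{Tr}$, and let all dimensions be of order $n$. Consider finitely many independent matrices $\Omega$. Each is either standard Gaussian, or a product $WW'/\sqrt p$ of two independent standard Gaussian matrices with inner dimension $p$. Let $P_1,\dots,P_4$ be finite sums of terms $L\Omega R/\sqrt n$, where the factors $L,R$ have norm $O_\prec(1)$ and are independent of all the $\Omega$. Then, averaging over the $\Omega$,*
$$\begin{aligned}\mathbb E\operatorname{tr}(P_1P_2^\top P_3P_4^\top)={}&\operatorname{tr}\big(\mathbb E[P_1P_2^\top]\,\mathbb E[P_3P_4^\top]\big)+\operatorname{tr}\big(\mathbb E[P_2^\top P_3]\,\mathbb E[P_4^\top P_1]\big)\\&+\frac np\sum\operatorname{tr}(R_1R_2^\top)\operatorname{tr}(L_2^\top L_3)\operatorname{tr}(R_3R_4^\top)\operatorname{tr}(L_4^\top L_1)+O_\prec(1/n).\end{aligned}\tag{A.1}$$
*The sum runs over quadruples of terms that share one $\Omega$ of product form. For two terms with the same $\Omega$,*
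$$\mathbb E[P_1P_2^\top]=\operatorname{tr}(R_1R_2^\top)\,L_1L_2^\top,\qquad \mathbb E[P_1^\top P_2]=\operatorname{tr}(L_1^\top L_2)\,R_1^\top R_2 .$$
*Also $\mathbb E\operatorname{tr}(P_1BP_2B')\prec1/n$ for $B,B'$ of norm $O_\prec(1)$ that are independent of the $\Omega$.*

*Proof.* The statements about two factors hold because the entries of $\Omega$ are uncorrelated with variance $1$.

For four terms sharing $\Omega=WW'/\sqrt p$, Wick's formula sums over a pairing of the four $W$ and a pairing of the four $W'$, with prefactor $n^{-3}p^{-2}$. The $L_i$ form two traces under the pairing $(23)(41)$ of $W$, and one trace otherwise. The $R_i$ form two traces under the pairing $(12)(34)$ of $W'$, and one trace otherwise. The inner indices give $p^2$ if the two pairings agree, and $p$ otherwise.

Exactly three of the nine terms are of order one, and they are those in (A.1). For a Gaussian $\Omega$, or for two different $\Omega$, only agreeing pairings occur. ∎

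The last lemma is a Haagerup-type inequality. Its proof is the creation–annihilation decomposition used by Ricard and Xu (2006).

**Lemma A.3.** *In a tracial von Neumann algebra, let two subalgebras be free over $\mathcal B$, with trace-preserving conditional expectation $\mathsf E$. Let $a_1,\dots,a_k$ be centered and come alternately from the two subalgebras. Put $\|a\|_*=\max(\|\mathsf E(a^*a)\|,\|\mathsf E(aa^*)\|)^{1/2}$. Then*
$$\|a_1\cdots a_k\|\le(2k+1)\max_i\Big(\|a_i\|\prod_{j\ne i}\|a_j\|_*\Big).$$

*Proof.* Work on the $L^2$ space of the algebra generated by the two subalgebras. For each subalgebra, let $Q$ project onto the span of the alternating centered words that begin in it. The two projections are orthogonal.

For centered $a$ in that subalgebra, $(1-Q)a(1-Q)=0$. Thus $a=a^++a^0+a^-$, where
$$a^+=Qa(1-Q),\qquad a^0=QaQ,\qquad a^-=(1-Q)aQ.$$
Applying the same identity to $a^*a-\mathsf E(a^*a)$ and $aa^*-\mathsf E(aa^*)$ gives $\|a^\pm\|\le\|a\|_*$.

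In the expanded product, a factor of type $0$ or $-$ followed by a factor of type $0$ or $+$ gives zero. Only the $2k+1$ patterns $+\cdots+-\cdots-$ and $+\cdots+\,0\,-\cdots-$ remain, and each has at most one factor of type $0$. ∎
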